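# On the randomness needed to increase observational entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random unitary evolution drives the observational entropy of an isolated system close to its maximum. We ask how much randomness this takes when one ensemble of unitaries must work for every initial state and every observer. For qubit systems of dimension $d$, we prove that the largest expected observational entropy that $K\ge2$ unitaries can guarantee is $\min\{\log d,\ \log K-\log\log K\}$, up to a universal additive constant. We also find the corresponding law for coarse observers. Finite groups achieve at most $\frac12\log K$, and $K=o(d/\log d)$ independent Haar samples asymptotically guarantee nothing. Against observers with a large number $N$ of equal cells, coming within a sufficiently large constant of the maximum takes $\Theta(d\log N)$ unitaries for arbitrary initial states, but only $\Theta(N\log N)$ for macroscopic ones. Finally, we give polynomial-size circuits on $n$ qubits that use $n$ random bits and raise the expected observational entropy to $(1-o(1))\log d$, for every state and every measurement.

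## I. Introduction

Von Neumann's H-theorem of 1929 [1] contains a random ingredient. It does not say that macroscopic entropy approaches its maximum for every Hamiltonian and every observer, which would be false. It says this for most relative orientations of the two, where "most" refers to the unitarily invariant measure.

Macroscopic entropy has since been generalized to arbitrary measurements, under the name of *observational entropy* (OE) [2–5], and the random ingredient has remained. Nagasawa, Kato, Wakakuwa and Buscemi [6] proved that a Haar-random unitary brings the OE of any fixed state close to its maximum, for any sufficiently coarse observation. Since sampling from the Haar measure is very costly, they went on to show that approximate 2-designs suffice, under a stronger coarseness condition.

This suggests asking how far the economy can be pushed. Suppose that the evolution is drawn from a list of $K$ unitaries. The initial state and the observer may be adapted to the list, but not to the entry drawn. *How much observational entropy can such a list guarantee?*

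Designs give only a loose answer. On $n$ qubits, with $d=2^n$, those used in Ref. [6] need about $d^4$ elements, and even the weak approximate 2-designs of Lancien and Majenz [7] have $d^2\,\mathrm{polylog}\,d$. Much is known about making the *average* output state mixed. For this, $O(d\log d)$ unitaries suffice [8], Aubrun removed the logarithm [9], and there are explicit constructions [10] and optimal protocols for prescribed transitions [11]. But OE concerns the state that actually occurs. A random Pauli operator has a maximally mixed average output, yet it produces no OE from a computational basis state measured in that basis.

The missing requirement is that the observer cannot tell which unitary was applied. This connects our problem to information locking [8,12,13], where a fixed family of states hides its label from all measurements. For random families, a redundancy of order $\log d$ is known to suffice [13]. It also connects it to entropic uncertainty relations [14,15], which cover all states but fixed measurements. Here both the state and the measurement are arbitrary, and we optimize over all ensembles of every size. To our knowledge this problem has not been considered before.

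For qubit systems we solve it up to an additive constant. The best guarantee is
$$
\min\{\log d,\ \log K-\log\log K\}+O(1).
$$
Thus each random bit buys one bit of OE, apart from a doubly logarithmic correction that cannot be avoided. In particular, the logarithm that Aubrun removed for average states is necessary for OE. Neither random sampling nor finite groups attain this law when $K$ is well below $d$. We attain it with an ensemble built from Majorana operators and one fixed scrambling unitary.

Section II fixes the notation. Section III treats macroscopic initial states, for which the cost of nearly maximal OE depends only on the number of cells. Section IV proves the general law, including its dependence on coarseness, and gives efficient circuits that achieve it to leading order for large ensembles. Proofs are in the appendices.

## II. Background

We consider $n$ qubits, with $d=2^n$. Logarithms are natural unless a base is shown, and $\log_+t=\max\{0,\log t\}$. We write $S$ for the von Neumann entropy and $S_2(\rho)=-\log\operatorname{Tr}\rho^2$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The letter $C$ denotes universal constants, which may change from line to line and which we have not optimized.

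### A. Observational entropy

Let $\boldsymbol P=\{P_x\}$ be a POVM with finitely many nonzero elements. The OE of a state $\rho$ is
$$
S_{\boldsymbol P}(\rho)=-\sum_xp_x\log\frac{p_x}{V_x},\qquad p_x=\operatorname{Tr}[P_x\rho],\quad V_x=\operatorname{Tr}P_x .
$$
It is concave in $\rho$ and satisfies $S_2(\rho)\le S(\rho)\le S_{\boldsymbol P}(\rho)\le\log d$. A state $\mathfrak m$ is *macroscopic* for $\boldsymbol P$ if $S_{\boldsymbol P}(\mathfrak m)=S(\mathfrak m)$. This is equivalent [4] to
$$
\mathfrak m=\sum_x\operatorname{Tr}[P_x\mathfrak m]\,\frac{P_x}{V_x}.\tag{1}
$$

Throughout, $V$ is a power of two with $1\le V\le d$, and $N=d/V$.

**Definition 1 (Coarseness).** A POVM is *$V$-coarse* if $\|P_x\|\le V_x/V$ for all $x$.

Every POVM is $1$-coarse. A POVM with $\min_xV_x\ge V$ is $V$-coarse; in the notation of Ref. [6] this condition reads $\kappa(\boldsymbol P)\ge1/N$. The basic example is a projection-valued measure (PVM) with $N$ cells of rank $V$. For a $V$-coarse POVM, every state has $S_{\boldsymbol P}\ge\log V$.

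### B. What an ensemble guarantees

An *ensemble of size $K$* is a probability distribution $\mathcal E$ on at most $K$ unitaries. It is *uniform* if it picks one entry of a list of $K$ unitaries with equal probabilities.

**Definition 2 (Guarantee).** The OE guaranteed by $\mathcal E$ against $V$-coarse observers is
$$
G_V(\mathcal E)=\inf_{\rho,\boldsymbol P}\ \mathbb E_{U\sim\mathcal E}\,S_{\boldsymbol P}(U\rho U^\dagger),
$$
where the infimum is over all states and all $V$-coarse POVMs.

Let $\hat\rho=\mathbb E\,U\rho U^\dagger$, and let $I(U:x)$ be the mutual information between the unitary and the outcome. Then
$$
\mathbb E\,S_{\boldsymbol P}(U\rho U^\dagger)=S_{\boldsymbol P}(\hat\rho)-I(U:x).\tag{2}
$$
A good ensemble must therefore spread every input over many dimensions, while keeping the individual outputs hard to tell apart.

## III. Randomness cost for macroscopic states

As in Ref. [6], we begin with initial states that are macroscopic for the observer. Their OE cannot decrease, and the question is how much it can be forced to increase.

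**Theorem 1 (Macroscopic states).**

(i) *For every ensemble of size $K$ there are a PVM $\boldsymbol P$ with $N$ cells of rank $V$ and a macroscopic state $\mathfrak m$, with $S_{\boldsymbol P}(\mathfrak m)=\log V$, such that*
$$
\mathbb E\,S_{\boldsymbol P}(U\mathfrak mU^\dagger)\le\log V+\log\frac{K}{1+\log K}+8 .
$$

(ii) *If $K\ge N(1+\log N)$, there is a uniform ensemble of size $K$ such that*
$$
\mathbb E\,S_{\boldsymbol P}(U\mathfrak mU^\dagger)\ge\log d-C
$$
*for every $V$-coarse POVM $\boldsymbol P$ and every state $\mathfrak m$ macroscopic for it.*

By part (i), an ensemble that always comes within $\Delta$ of the maximum has
$$
K\ge e^{-\Delta-8}N(\log N-\Delta-7).
$$
For fixed $\Delta\ge C$ and large $N$, the cost is therefore $\Theta(N\log N)$ unitaries, whatever the dimension.

The logarithm has a simple origin. An observer who knows the list can align each cell with one of the possible outputs. When $K\ge N$, this succeeds with probability of order $N/K$, and each success lowers the OE by about $\log N$. The same mechanism underlies the key-guessing bound for locking [12]. The proof in Appendix A applies it on each dyadic block of the spectrum of the average output.

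## IV. Randomness cost for arbitrary states

A macroscopic state of a $V$-coarse observer is already spread over at least $V$ dimensions. An arbitrary state need not be, and the ensemble has to supply the difference. Our main result gives the optimal guarantee for every size $K\ge V$.

**Theorem 2 (Arbitrary states).** *Let $K\ge V$ and*
$$
R=\frac{K}{1+\log(K/V)} .
$$

(i) *Every ensemble of size $K$ satisfies $G_V(\mathcal E)\le\log R+8$. This is witnessed by a pure state and a PVM with cells of rank $V$.*

(ii) *There is a uniform ensemble of size $K$ such that, for every state $\rho$ and every $V$-coarse POVM,*
$$
\mathbb E\,\big[\log\min\{d,R\}-S_{\boldsymbol P}(U\rho U^\dagger)\big]_+\le C .\tag{3}
$$

*Hence the supremum of $G_V$ over ensembles of size $K$ differs from $\log\min\{d,R\}$ by at most a universal constant.*

For $K<V$, part (i) applied with size $V$ shows that the trivial guarantee $\log V$ can be exceeded by at most $8$. For $V=1$ we obtain the law stated in the introduction. In that case the underlying lemma also bounds the basis-free coherence [16] of any ensemble of $K$ pure states.

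The usual sources of small ensembles do not achieve this law.

**Proposition 1 (Standard ensembles).**

(a) *If $\mathcal E$ is supported on a group with at most $K$ elements up to phases, then $G_1(\mathcal E)\le\frac12\log K$.*

(b) *If $\mathcal E$ is uniform on $K\le d$ independent Haar unitaries, the mean of $G_1(\mathcal E)$ is at most $H_{\rm bin}(\eta)+\eta\log K$. Here $\eta=(K-1)/(2d)$ and $H_{\rm bin}$ is the binary entropy. This bound tends to zero if $K=o(d/\log d)$.*

(c) *An $\varepsilon$-approximate 2-design in the sense of Ref. [6], that is, with diamond-norm error at most $2\varepsilon/d^4$, has size at least $(d^4-\varepsilon)/4$.*

Part (b) shows that generic unitaries are a poor choice. Their outputs are almost orthogonal, so the two terms in Eq. (2) cancel. A good ensemble should instead be highly redundant inside a small linear space of operators. Ours is a sample from
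$$
U=Y\,W\,\gamma(v).\tag{4}
$$
Here $W$ is fixed, $Y$ is a Haar-random unitary on $b$ of the qubits, and $\gamma(v)=\sum_iv_i\gamma_i$ is a random real unit combination of the $2b$ Majorana operators on those qubits. All these unitaries lie in a linear space of dimension at most $2b\cdot4^b$.

The roles of the factors are as follows. By itself, $Y$ yields only $b$ bits if its qubits are unentangled with the rest. It yields $2b$ bits if they are maximally entangled, as in superdense coding. No fixed $W$ can entangle every input, but the small Majorana kick prevents any input from staying aligned with the exceptions. Moreover, the kick is linear in $v$, so the randomness spent on it also turns into OE. Sampling with a logarithmic redundancy then hides the label, by a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [17].

### A. Taking the limit

If $K\ge4d(1+\log N)$, then $R\ge d$. Equation (3) and Markov's inequality give
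$$
\mathbb P_{\mathcal E}\big\{S_{\boldsymbol P}(U\rho U^\dagger)\le(1-\delta)\log d\big\}\le\frac{C}{\delta\log d}.
$$
Taking $V=1$, we recover the asymptotic conclusion of Ref. [6] with $O(d\log d)$ unitaries and with no coarseness assumption. For very coarse POVMs, the much larger ensembles of Ref. [6] do give smaller failure probabilities.

Conversely, suppose that $G_V\ge\log d-\Delta$ and $\log N>\Delta+8$. Theorem 2(i) then forces
$$
K\ge e^{-\Delta-8}\,d\,(\log N-\Delta-7).
$$
For fixed $\Delta\ge C$ and large $N$, the cost is therefore $\Theta(d\log N)$.

For example, let $V=\Theta(d^\alpha)$ with fixed $0\le\alpha<1$. Coming within a large fixed constant of the maximum takes $n+\log_2n+O(1)$ random bits for arbitrary states, and $(1-\alpha)n+\log_2n+O(1)$ for macroscopic ones. The 2-designs of Proposition 1(c), with $\varepsilon\le1$, take at least $4n-O(1)$.

### B. Physical random evolutions

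The unitary $W$ in Eq. (4) comes from a probabilistic argument, and we do not know how to implement it efficiently. The optimal rate can nevertheless be reached by short circuits.

**Theorem 3 (Efficient circuits).** *Let $n\ge4$ and $0\le h\le n$. There is a uniform ensemble of size at most $2^h$ such that, for every state and every POVM,*
$$
\mathbb E\,S_{\boldsymbol P}(U\rho U^\dagger)\ge\min\{\log d,\ S_2(\rho)+h\log2\}-Ch\,\frac{\log\log n}{\log n}-C\log^2n .
$$
*Each member is a circuit of $\mathrm{poly}(n)$ two-qubit gates, with work qubits that are returned to their initial state.*

The evolution is a kicked one: a fixed unitary alternates with random kicks on $O(\log^2n)$ qubits. The circuits are explicit except for one table of $O(n^2\log n)$ unitaries on $\lceil\log_2n\rceil$ qubits. This table is fixed once and for all, and a Haar-random table works with probability $1-O(n^{-2})$.

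For $h\gg\log^2n$, each random bit thus raises the guaranteed OE by $1-o(1)$ bits above $S_2(\rho)$, until saturation. Theorem 2(i) shows that this rate is optimal. For $h=n$, the expected OE of every state is $(1-o(1))\log d$.

The fixed unitary is built from the small-bias Pauli sets of Ambainis and Smith [10,18], arranged in the manner of a zig-zag product [19]. The use of tensor products of a small random object follows Indyk and Szarek [20].

## V. Conclusions

We have determined, up to an additive constant, how much expected OE an ensemble of $K$ unitaries on qubits can guarantee against all states and all observers of a given coarseness. The generic increase of OE needs about one random bit per qubit, a quarter of what the 2-designs of Ref. [6] consume. Polynomial-size circuits attain this rate. For macroscopic states, the cost of nearly maximal OE depends only on the number of cells.

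Several points remain open. Our upper bounds have an explicit constant, but the constant in Theorem 2(ii) is large, and its proof uses the qubit structure. For macroscopic states below saturation, we have matched Theorem 1(i) only to leading order and for $\log K\gg\log^2n$, through Theorem 3. It would also be interesting to know the cost when the evolution must conserve energy.

## Appendix A: An observer adapted to the ensemble (Proof of Theorems 1(i) and 2(i))

**Lemma 1.** *Let $V_0\le V$ be a power of two and let $\Pi$ be a projector of rank $V$. Let $\rho_1,\dots,\rho_K$ be states of rank at most $V_0$, with probabilities $\pi_k$. Suppose that $M:=KV_0\ge V$, and put $L=1+\log(M/V)$. Then there is a PVM with cells of rank $V$, one of which is $\Pi$, such that*
$$
\sum_k\pi_kS_{\boldsymbol P}(\rho_k)\le\log(M/L)+8 .
$$

*Proof.* Let $r$ be the power of two with $2M/L\le r<4M/L$. Since $e^{t-1}\ge t$, we have $r/V\ge2e^{L-1}/L\ge e^{L/2}$. Hence
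$$
r\ge2V,\qquad r\log(r/V)\ge M.\tag{A1}
$$
If $r\ge d$, the claim follows from $S_{\boldsymbol P}\le\log d$. Assume therefore that $d=2^Jr$ with $J\ge1$.

*Blocks.* Let $\sigma=\sum_k\pi_k\rho_k$. Choose an orthonormal basis $f_1,\dots,f_d$ whose first $V$ vectors span the range of $\Pi$. Let the remaining vectors diagonalize the compression of $\sigma$ to the orthogonal complement, with eigenvalues $\lambda_{V+1}\ge\dots\ge\lambda_d$.

Block $0$ is spanned by the $f_i$ with $i\le r$. For $1\le j\le J$, block $j$ is spanned by those with $2^{j-1}r<i\le2^jr$. Let $d_j$ be the dimension of block $j$ and $w_j$ its weight in $\sigma$, with $w_{J+1}=0$. For $j\ge1$ put $\theta_j=\lambda_{2^jr}$. The compression of $\sigma$ to block $j$ is at least $\theta_j$ times the identity, and
$$
w_{j+1}\le2^jr\,\theta_j.\tag{A2}
$$

*Pieces.* Fix $j\ge1$ with $\theta_j>0$. We split block $j$ into $T=d_j/V_0$ orthogonal pieces of dimension $V_0$. Suppose that $t<T$ pieces have been chosen, and let $Q$ project onto the rest of the block. Since $\operatorname{Tr}[Q\sigma]\ge(T-t)V_0\theta_j$, some $k$ satisfies
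$$
\pi_k\operatorname{Tr}[Q\rho_k]\ge(T-t)V_0\theta_j/K .
$$
Take as the next piece a $V_0$-dimensional subspace of the range of $Q$ that contains the support of $Q\rho_kQ$, and assign it to $k$. It has probability $\operatorname{Tr}[Q\rho_k]$ in the state $\rho_k$. What remains of the block has probability zero in $\rho_k$, so $k$ is not chosen again in this block.

Let $s_j$ be the probability, over $k\sim\pi$ and a measurement of $\rho_k$, of finding a piece of block $j$ assigned to $k$. Summing over $t$ and using (A2) gives
$$
s_j\ge\frac{d_j^2\theta_j}{2M}\ge\frac{2^{j-3}r}{M}\,w_{j+1}.
$$
By (A1),
$$
s_j\log(r/V)\ge2^{j-3}w_{j+1}.\tag{A3}
$$
If $\theta_j=0$, we assign no pieces, and (A3) holds because $w_{j+1}=0$.

*The PVM.* Merge the pieces of each block into cells of rank $V$. Split the blocks without pieces into cells of rank $V$ arbitrarily, with $\Pi$ as one cell of block $0$. Call a cell *marked for $k$* if it contains a piece assigned to $k$. For a cell $x$ in block $j$, let
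$$
q_k(x)=2^{-j-2}\Big(\frac V{d_j}+\mathbf 1[x\text{ is marked for }k]\Big).
$$
Each block has at most one cell marked for $k$, so $\sum_xq_k(x)\le1$. Gibbs' inequality gives
$$
S_{\boldsymbol P}(\rho_k)\le\sum_x\operatorname{Tr}[P_x\rho_k]\log\frac V{q_k(x)} .
$$
Since $d_j\le2^jr$,
$$
\log\frac V{q_k(x)}\le\log r+(2j+2)\log2-\mathbf 1[x\text{ is marked for }k]\,\log\frac rV .
$$
Averaging over $k$ and using (A3), we obtain
$$
\sum_k\pi_kS_{\boldsymbol P}(\rho_k)\le\log r+\sum_{j=0}^Jw_j\Big[(2j+2)\log2-2^{j-4}\,\mathbf 1[j\ge2]\Big].
$$
The bracket is largest at $j=5$, where it is below $6.4$. Finally, $\log r<\log(M/L)+\log4$ and $6.4+\log4<8$. ∎

For Theorem 1(i), take $V_0=V$, $\mathfrak m=\Pi/V$ and $\rho_k=U_k\mathfrak mU_k^\dagger$. The state $\mathfrak m$ is macroscopic because $\Pi$ is a cell. For Theorem 2(i), take $V_0=1$ and $\rho_k=U_k\rho U_k^\dagger$, with $\rho$ any pure state. ∎

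## Appendix B: Construction of the ensembles

We use four published results.

**Fact 1** ([21], Corollary 17). Let $F$ be a real function of independent Haar unitaries in dimension $D$. Suppose that it is 1-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt distances. Then $\mathbb P\{F\ge\mathbb EF+t\}\le e^{-Dt^2/12}$.

Applying this to real and imaginary parts gives, for a Haar unitary $Y$ and any matrix $Z$,
$$
\mathbb P\{|\operatorname{Tr}[ZY]|>t\|Z\|_2\}\le4e^{-Dt^2/24}.\tag{B1}
$$

**Fact 2** ([17], Theorem 2). Let $Z_1,\dots,Z_K\in\mathbb R^r$ be independent, with $K\ge r$ and $\|Z_k\|\le\sqrt r$. Suppose that, for some $\chi\ge1$, we have $\mathbb E\,e^{|\langle y,Z_k\rangle|/\chi}\le2$ for all $k$ and all unit vectors $y$. Then, with probability at least $1-e^{-\sqrt r}$, for every nonempty $I\subseteq\{1,\dots,K\}$ the matrix with columns $(Z_k)_{k\in I}$ has norm at most
$$
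C\chi\max\big\{\sqrt{|I|}\log(2K/|I|),\ \sqrt r\big\}+6\sqrt r .
$$

**Fact 3** ([22], Theorem 1.1). Let $Z_1,\dots,Z_K$ be independent positive semidefinite $r\times r$ matrices, with $\|Z_k\|\le r$ and $\mathbb EZ_k=\mathbb 1$. Then $\sum_kZ_k\ge(K/2)\mathbb 1$, except with probability at most $re^{-K/(8r)}$.

**Fact 4** ([23], Theorem 4.10). For $g\ge0$ let $\operatorname{Ent}g=\mathbb E[g\log(g/\mathbb Eg)]$. If $g$ is a function of independent variables, then $\operatorname{Ent}g\le\sum_i\mathbb E\operatorname{Ent}_ig$, where $\operatorname{Ent}_i$ is taken over the $i$-th variable alone.

We also use that the unit ball of a real normed space of dimension $D$ contains an $\epsilon$-net with at most $(1+2/\epsilon)^D$ points.

### 1. From partial sums to observational entropy

The first lemma turns bounds on partial sums into an entropy bound, in the spirit of Ref. [15].

**Lemma 2.** *Let $g_1,\dots,g_K\ge0$, $\bar g>0$, $r>0$ and $L\ge1$, with $rL\le K$. Suppose that*
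$$
\sum_{k\in I}g_k\le C_1\bar g\,\big(r+\sqrt{K|I|}\big)\quad\text{for all }I.\tag{B2}
$$
*Then, with $C_2=C_1(1+2\sqrt{2C_1})$,*
$$
\frac1K\sum_kg_k\le2C_1\bar g,\qquad\frac1K\sum_kg_k\min\Big\{L,\log_+\frac{g_k}{\bar g}\Big\}\le C_2\bar g .
$$

*Proof.* The first bound is (B2) for the full index set. It implies that $I_s=\{k:g_k>e^s\bar g\}$ has at most $2C_1Ke^{-s}$ elements. The second average therefore equals
$$
\int_0^L\frac1K\sum_{k\in I_s}g_k\,ds\le C_1\bar g\int_0^L\Big(\frac rK+\sqrt{2C_1}\,e^{-s/2}\Big)ds\le C_2\bar g .\qquad∎
$$

**Lemma 3.** *Let $Y$ be a Haar unitary in dimension $D$, and let $\epsilon_1,\dots,\epsilon_a$ be uniform signs, all independent. Put $r=aD^2$ and*
$$
X=\big(\sqrt D\,Y_{jj'}\,\epsilon_i\big)_{j,j',i}\in\mathbb C^r .
$$
*Let $X_1,\dots,X_K$ be independent copies of $X$, with $K\ge r$. There is a universal constant $C_1$ such that, with probability at least $1-2e^{-\sqrt r}$,*
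$$
\sum_{k\in I}X_kX_k^\dagger\le C_1\big(r+\sqrt{K|I|}\big)\mathbb 1\quad\text{for all }I.\tag{B3}
$$

*Proof.* We have $\|X\|^2=r$. For a unit vector $y$, write $\langle y,X\rangle=\sum_i\epsilon_i\xi_i$, where $\xi_i=\sqrt D\operatorname{Tr}[Z_iY]$ and $\sum_i\|Z_i\|_2^2=1$. By (B1), $\|\xi_i\|_{L_p}\le C\sqrt p\,\|Z_i\|_2$. For $p\ge2$, the inequalities of Khintchine and Minkowski give
$$
\|\langle y,X\rangle\|_{L_p}\le C\sqrt p\,\Big(\sum_i\|\xi_i\|_{L_p}^2\Big)^{1/2}\le Cp .
$$
Hence the real and imaginary parts of $X$ both satisfy the hypotheses of Fact 2 with a universal $\chi$. Add the two norm bounds, square, and use $|I|\log^2(2K/|I|)\le C\sqrt{K|I|}$. ∎

### 2. Macroscopic states (Proof of Theorem 1(ii))

Let $U_1,\dots,U_K$ be independent Haar unitaries. For $d\times V$ matrices $A,B$ of norm at most one, put
$$
F_I(A,B)=\Big(\sum_{k\in I}\|B^\dagger U_kA\|_2^2\Big)^{1/2}.
$$
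This is a 1-Lipschitz function of the unitaries, and $\mathbb EF_I^2=|I|\,\|A\|_2^2\|B\|_2^2/d\le|I|V^2/d$.

Take a $\frac14$-net of the operator-norm unit ball with at most $9^{2dV}$ points. For $|I|=i\ge1$, apply Fact 1 with
$$
t_i^2=\frac{12}d\Big(4dV\log9+2i\log\frac{eK}i\Big).
$$
There are at most $(eK/i)^i$ sets of size $i$, so the total failure probability is at most $\sum_{i\ge1}e^{-i}<1$. We can thus fix unitaries such that $F_I\le V\sqrt{i/d}+t_i$ for all $I$ and all pairs of net points.

Since $F_I$ is a seminorm in each argument, its supremum is at most twice its maximum over the net. Take $A$ and $B$ to be isometries, divide $F_I^2$ by $V^2$, and use $i\log(eK/i)\le2\sqrt{Ki}$. This gives
$$
\sum_{k\in I}\operatorname{Tr}[\sigma U_k\rho U_k^\dagger]\le\frac Cd\big(N+\sqrt{K|I|}\big)\tag{B4}
$$
whenever $\rho$ and $\sigma$ are normalized projectors of rank $V$. Every state of norm at most $1/V$ is a mixture of such states, so (B4) holds for all of them.

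For a $V$-coarse POVM, the states $P_x/V_x$ have norm at most $1/V$. By Eq. (1), so does every macroscopic state $\mathfrak m$. Thus the numbers $g_k(x)=\operatorname{Tr}[P_xU_k\mathfrak mU_k^\dagger]/V_x$ satisfy (B2) with $\bar g=1/d$ and $r=N$, and $d\,g_k(x)\le N$. Lemma 2 with $L=1+\log N$ yields
$$
\log d-\mathbb E\,S_{\boldsymbol P}(U\mathfrak mU^\dagger)=\sum_xV_x\,\frac1K\sum_kg_k(x)\log\big(d\,g_k(x)\big)\le\sum_xV_x\frac Cd=C.\qquad∎
$$

### 3. Arbitrary states (Proof of Theorem 2(ii))

Split the system as $\mathcal H_A\otimes\mathcal H_B$, where $A$ consists of $b\ge1$ qubits. Put
$$
D=2^b,\qquad a=2b,\qquad r=aD^2 .
$$
Let $\gamma_1,\dots,\gamma_a$ be anticommuting Hermitian unitaries on $A$, given by the Jordan–Wigner construction. For real $v$, the operator $\gamma(v)=\sum_iv_i\gamma_i$ satisfies $\gamma(v)^2=\|v\|^2\mathbb 1$. In particular, it is unitary when $\|v\|=1$. Separating real and imaginary parts gives
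$$
\Big\|\sum_iz_i\gamma_i\Big\|\le\sqrt2\,\|z\|\qquad(z\in\mathbb C^a).\tag{B5}
$$

**Lemma 4.** *If $r\le d$, there is a unitary $W$ such that, for every unit vector $\psi$, the $D$ largest eigenvalues of*
$$
\tau_\psi=\frac1a\sum_i\operatorname{Tr}_A\big[W\gamma_i|\psi\rangle\langle\psi|\gamma_iW^\dagger\big]
$$
*sum to at most $C_0/a$, where $C_0$ is universal.*

*Proof.* The vector $\Psi=a^{-1/2}\sum_i|i\rangle\otimes W\gamma_i\psi$ purifies $\tau_\psi$. The sum in question is therefore at most $\sup|\Theta|^2$, where
$$
\Theta(\xi,J,\psi)=\langle\xi|(\mathbb 1\otimes\mathbb 1_A\otimes J)|\Psi\rangle .
$$
The supremum runs over three unit balls: vectors $\xi\in\mathbb C^a\otimes\mathcal H_A\otimes\mathbb C^D$, operators $J:\mathcal H_B\to\mathbb C^D$ with the operator norm, and vectors $\psi$. Each ball has real dimension at most $2d$, and hence a $\frac16$-net with at most $13^{2d}$ points. As $\Theta$ is real-trilinear, its supremum is at most twice its maximum over these nets.

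Write $(\mathbb 1\otimes\mathbb 1_A\otimes J^\dagger)\xi=\sum_i|i\rangle\otimes\zeta_i$, so that $\sum_i\|\zeta_i\|^2\le1$. Then $\Theta=\operatorname{Tr}[ZW]$, with
$$
Z=\frac1{\sqrt a}\Big(\sum_i\gamma_i|\psi\rangle\langle i|\Big)\Big(\sum_i|i\rangle\langle\zeta_i|\Big).
$$
The first bracket has operator norm at most $\sqrt2$ by (B5). The second has Hilbert–Schmidt norm at most one. Thus $\|Z\|_2\le\sqrt{2/a}$.

Let $W$ be Haar distributed. By (B1), the probability that $|\Theta|>21\sqrt{2/a}$ somewhere on the nets is at most $4\cdot13^{6d}e^{-441d/24}<1$. So some $W$ has $\sup|\Theta|^2\le3528/a$. ∎

We now prove the theorem. Put $L=1+\log(K/V)$, so that $R=K/L$. If $\min\{d,R\}<8$, then (3) follows from $S_{\boldsymbol P}\ge0$. Otherwise choose the largest $b$ with $r=2b\cdot4^b\le\min\{d,R\}$. Then $r>\min\{d,R\}/8$, so it suffices to prove (3) with $\log r$ in place of $\log\min\{d,R\}$. The left-hand side of (3) is convex in $\rho$, so we may assume that $\rho=|\psi\rangle\langle\psi|$.

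*The ensemble.* Fix $W$ as in Lemma 4. With $X$ as in Lemma 3, the unitary $U=YW\gamma(\epsilon/\sqrt a)$ can be written as
$$
U=\sum_\mu X_\mu T_\mu,\qquad T_{(j,j',i)}=\frac1{\sqrt{aD}}\big(|j\rangle\langle j'|\otimes\mathbb 1_B\big)W\gamma_i .
$$
Since $K\ge r\ge8$, we can fix $X_1,\dots,X_K$ satisfying (B3). Let $U_1,\dots,U_K$ be the corresponding unitaries. They depend on neither $\psi$ nor $\boldsymbol P$.

*The reference state.* Let
$$
\omega=\sum_\mu T_\mu|\psi\rangle\langle\psi|T_\mu^\dagger=\frac{\mathbb 1_A}D\otimes\tau_\psi ,
$$
and consider the convex function $\varphi(t)=t\log_+(rt)$. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $\tau_\psi$. By Lemma 4, the first $D$ sum to at most $C_0/a$, so each later one is at most $C_0/(aD)$. Using $\log(aD)\le a$, we get
$$
\operatorname{Tr}\varphi(\omega)=\sum_i\tau_i\log_+(aD\tau_i)\le\frac{C_0}a\log(aD)+\log C_0\le C .\tag{B6}
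$$

*The entropy bound.* For each outcome $x$, define the positive semidefinite matrix $M_x$ by $(M_x)_{\mu\nu}=\langle\psi|T_\mu^\dagger P_xT_\nu|\psi\rangle/V_x$. Put
$$
g_k(x)=\frac{\langle\psi|U_k^\dagger P_xU_k|\psi\rangle}{V_x}=X_k^\dagger M_xX_k,\qquad\bar g(x)=\operatorname{Tr}M_x=\frac{\operatorname{Tr}[P_x\omega]}{V_x}.
$$
Outcomes with $\bar g(x)=0$ have $g_k(x)=0$ and can be ignored. For the others, (B3) implies (B2), and $rL\le K$.

Coarseness gives $rg_k\le r/V\le e^L$. Therefore
$$
\log_+(rg_k)\le\log_+(r\bar g)+\min\{L,\log_+(g_k/\bar g)\},
$$
and Lemma 2 gives
$$
\frac1K\sum_k\varphi\big(g_k(x)\big)\le2C_1\varphi\big(\bar g(x)\big)+C_2\,\bar g(x).\tag{B7}
$$
On the other hand,
$$
\log r-S_{\boldsymbol P}(U_k\rho U_k^\dagger)=\sum_xV_x\,g_k(x)\log\big(rg_k(x)\big)\le\sum_xV_x\,\varphi\big(g_k(x)\big),
$$
and the right-hand side is nonnegative. Jensen's inequality gives $V_x\varphi(\bar g(x))\le\operatorname{Tr}[P_x\varphi(\omega)]$, and $\sum_xV_x\bar g(x)=1$. Summing (B7) with weights $V_x$ and using (B6), we conclude that
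$$
\frac1K\sum_k\big[\log r-S_{\boldsymbol P}(U_k\rho U_k^\dagger)\big]_+\le2C_1\operatorname{Tr}\varphi(\omega)+C_2\le C.\qquad∎
$$

### 4. Efficient circuits (Proof of Theorem 3)

Let $c=\lceil\log_2n\rceil$ and $b=2c^2$. If $b\ge n$, then $h\le C\log^2n$, and the identity operator alone satisfies the claim. Assume that $b<n$, and split the system into $A$ and $B$ as above, with $D=2^b$.

*The table.* Let $r=4^c$, and let $K_0$ be the power of two with $16r\log r\le K_0<32r\log r$. Draw $K_0$ independent Haar unitaries on $c$ qubits. Let $X_k\in\mathbb C^r$ be their vectors of entries, multiplied by $2^{c/2}$. Then $\|X_k\|^2=r$ and $\mathbb EX_kX_k^\dagger=\mathbb 1$.

By Lemma 3 with $a=1$, where the sign plays no role, and by Fact 3, both (B3) and $\sum_kX_kX_k^\dagger\ge(K_0/2)\mathbb 1$ hold except with probability at most $2e^{-n}+n^{-2}$. Fix such a table.

Let $g=X^\dagger MX$ be any nonzero positive semidefinite quadratic form in the entries of a $c$-qubit unitary. Its Haar mean is $\bar g=\operatorname{Tr}M$, and $g\le r\bar g$. Lemma 2 with $L=\log r$ shows that, for a uniformly chosen entry of the table,
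$$
\frac{\bar g}2\le\mathbb Eg\le2C_1\bar g,\qquad\operatorname{Ent}g\le\mathbb E\Big[g\log\frac{2g}{\bar g}\Big]\le(\log2+2C_2)\,\mathbb Eg .\tag{B8}
$$

*The fixed unitary.* Let $q=2^{b/2}$, and identify the computational basis of $A$ with pairs $i=(y,z)\in\mathbb F_q^2$. Let $\sigma_i$ be the Pauli operator on $B$ whose binary label has the bits $\operatorname{tr}(y^tz)$, for $0\le t<2(n-b)$. Here $\operatorname{tr}$ is the field trace to $\mathbb F_2$. This is the construction of Refs. [10,18].

Conjugation by $\sigma_i$ multiplies a given nonidentity Pauli operator by $(-1)^{\operatorname{tr}(f(y)z)}$, where $f$ is a nonzero polynomial of degree less than $2n$. The average of this sign over $i$ is the fraction of $y$ with $f(y)=0$. Hence the channel
$$
\Phi(\tau)=\frac1D\sum_i\sigma_i\tau\sigma_i^\dagger
$$
contracts traceless operators in Hilbert–Schmidt norm by the factor $\beta=2n/q$. Define
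$$
\Lambda=\sum_i|i\rangle\langle i|\otimes\sigma_i,\qquad W=\Lambda\,(H^{\otimes b}\otimes\mathbb 1_B)\,\Lambda ,
$$
where $H$ is the Hadamard gate. Since $\langle j|W|i\rangle=\pm D^{-1/2}\sigma_j\sigma_i$, we have
$$
\operatorname{Tr}_A\Big[W\Big(\frac{\mathbb 1_A}D\otimes\tau\Big)W^\dagger\Big]=\Phi^2(\tau).\tag{B9}
$$

*The ensemble.* A kick is a tensor product of $2c$ independent, uniformly chosen entries of the table, acting on $A$. It consumes $\nu=2c\log_2K_0$ random bits, and
$$
4c^2\le\nu\le4c^2+2c\log_2c+12c .
$$
If $h<\nu$, the identity operator again suffices. Otherwise put $\ell=\lfloor h/\nu\rfloor-1$ and
$$
U=Y_\ell W\cdots Y_1WY_0 ,
$$
with independent kicks $Y_j$. This ensemble has size at most $2^h$, and it uses $T=2c(\ell+1)\le h/(2c)$ entries of the table. Each entry acts on $c$ qubits, so it needs $\mathrm{poly}(n)$ gates. The same holds for $\Lambda$, by reversible arithmetic in $\mathbb F_q$.

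*The entropy bound.* Each probability $p_x=\operatorname{Tr}[P_xU\rho U^\dagger]$ is a positive semidefinite quadratic form in any one of the $T$ entries when the others are fixed. By Fact 4 and (B8), $\operatorname{Ent}p_x\le CT\,\mathbb Ep_x$. Since $I(U:x)=\sum_x\operatorname{Ent}p_x$, Eq. (2) gives
$$
\mathbb E\,S_{\boldsymbol P}(U\rho U^\dagger)\ge S_2(\hat\rho)-CT .
$$

Let $\bar\rho$ be the average output when all $T$ entries are replaced by independent Haar unitaries. For any vector $\phi$, apply (B8) to $\langle\phi|U\rho U^\dagger|\phi\rangle$, one entry at a time. This gives $\hat\rho\le(2C_1)^T\bar\rho$, and hence $S_2(\hat\rho)\ge S_2(\bar\rho)-CT$.

A Haar kick completely depolarizes $A$. By (B9),
$$
\bar\rho=\frac{\mathbb 1_A}D\otimes\Phi^{2\ell}(\rho_B),\qquad\rho_B=\operatorname{Tr}_A\rho .
$$
Depolarizing $A$ does not increase the purity, so $D^{-1}\operatorname{Tr}\rho_B^2\le\operatorname{Tr}\rho^2$. Therefore $\operatorname{Tr}\bar\rho^2\le1/d+\beta^{4\ell}\operatorname{Tr}\rho^2$, and
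$$
\mathbb E\,S_{\boldsymbol P}(U\rho U^\dagger)\ge\min\{\log d,\ S_2(\rho)+4\ell\log(1/\beta)\}-\log2-CT .
$$

Finally, $4\log_2(1/\beta)\ge4c^2-4c-4\ge\nu-Cc\log c$. Together with $\ell\nu\ge h-2\nu$ and $\ell\le h/(4c^2)$, this gives
$$
4\ell\log_2(1/\beta)\ge h-2\nu-Ch\,\frac{\log c}c .
$$
Since $T\le h/(2c)$, $\nu=O(\log^2n)$ and $c=\lceil\log_2n\rceil$, the theorem follows. ∎

## Appendix C: Standard ensembles (Proof of Proposition 1)

(a) Choose an irreducible invariant subspace of the group, of dimension $D$. By Burnside's theorem, the restrictions of the group elements span all operators on this subspace, so $D^2\le K$. Take the initial state in the subspace, and measure in a basis that extends a basis of it. Every output then has OE at most $\log D\le\frac12\log K$.

(b) Fix a unit vector $\psi$. Apply the Gram–Schmidt procedure to $U_1\psi,\dots,U_K\psi$, and complete the result to a basis $\{e_i\}$. The vector $U_k\psi$ lies in the span of $e_1,\dots,e_k$. Its weight $\eta_k$ outside $e_k$ has mean $(k-1)/d$. Its OE in this basis is at most $H_{\rm bin}(\eta_k)+\eta_k\log K$. Averaging over $k$ and over the unitaries, and using concavity, proves the claim.

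(c) The Choi state of the two-fold Haar twirl is
$$
\frac1{d^2}\Big(\frac{\Pi_+\otimes\Pi_+}{d_+}+\frac{\Pi_-\otimes\Pi_-}{d_-}\Big),
$$
where $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces, of dimensions $d_\pm=d(d\pm1)/2$. Its norm is at most $4/d^4$. The Choi state of the twirl by an ensemble of size $K$ has rank at most $K$, so the trace distance between the two is at least $1-4K/d^4$. The design condition bounds this distance by $\varepsilon/d^4$, which gives $K\ge(d^4-\varepsilon)/4$. ∎
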